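\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{square}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\one{\mathbf{1}}
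\def\fn{\widehat{f}_n}
\def\tphi{\widetilde{\phi}}

\begin{document}
\title{Negative Sobolev norm consistency and the white noise limit of kernel interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimum-norm interpolation of noisy data in fixed dimension $d$, in a reproducing kernel Hilbert space equivalent to a Sobolev space. For $d\ge2$, we prove that this estimator is consistent in a Sobolev norm exactly when the order of the norm is negative. For $d\ge3$ and a regression function in the hypothesis space, every $L^2$-bounded linear functional of the interpolant converges at the parametric rate, and we find the exact rate in each norm of the scale. For Mat\'ern kernels, the error multiplied by $\sqrt n$ converges to Gaussian white noise. Its variance exceeds the efficiency bound by a factor that depends only on the dimension and the smoothness. In dimension one, all these conclusions fail for smoothness above $3/2$, so they are not determined by the eigenvalue decay and the embedding index.
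\end{abstract}

\section{Introduction}

Some learning methods fit noisy data exactly and still predict well. Such benign overfitting has been proved for linear and kernel regression when the dimension $d$ grows with the sample size $n$ \citep{bartlett2020,liang2020}. For fixed $d$ and standard kernels, the theory is negative: kernel interpolation is inconsistent in $L^2$, or at least has no polynomial rate \citep{rakhlin2019,buchholz2022,haas2023,li2024}. \citet{karhadkar2026} recently extended the inconsistency to Sobolev spaces that are not Hilbert spaces. These results show that the error is large. They leave open whether the interpolant has missed the regression function, or has learned it and added oscillations that average out.

In this paper, we show that the second description is correct when $d\ge2$. Let $\{(x_i,y_i)\}_{i=1}^n$ be independent samples from a distribution $P$ with input marginal $\nu$ and regression function $f_P^*$. Let $\cH$ be a reproducing kernel Hilbert space (RKHS) equivalent to the Sobolev space $H^s$ with $s>d/2$, and put $\beta=2s/d$. The estimator is
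\begin{equation}\label{interpolation}
\fn=\argmin_{f\in\cH}\|f\|_\cH\quad\mbox{subject to}\quad f(x_i)=y_i,\ i=1,\dots,n.
\end{equation}
Our starting point is the work of \citet{yang2025}, who measured its error in the power norms $\|\cdot\|_\gamma$, $0\le\gamma<1$. In the present setting these are the Sobolev norms of order $\gamma s$. For general kernels, Yang proved inconsistency when $\gamma$ exceeds a constant determined by the eigenvalue decay and the embedding index. For Sobolev kernels this constant is zero, and the lower bound on the squared error is $n^{\beta\gamma-\eta}$ for any $\eta>0$. We continue the scale to $\gamma<0$ and prove the following.
\begin{enumerate}[label=(\arabic*)]
\item If $d\ge2$ and the labels are noisy, then $\|\fn-f_P^*\|_\gamma\to0$ in probability if and only if $\gamma<0$. No smoothness of $f_P^*$ is needed (Theorem \ref{thm consistency}).
\item If $d\ge3$ or $s<d$, then for $f_P^*\in\cH$ and every $g\in L^2(\nu)$, the integral $\int\fn g\,d\nu$ has mean squared error $O(1/n)$. Moreover, $\bE\|\fn-f_P^*\|_\gamma^2$ has the exact order $n^{-1}\sum_{j\le n}j^{\beta\gamma}$, which is the parametric rate for $\gamma<-1/\beta$ (Theorem \ref{thm rates}).
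\item In the same range of $d$ and $s$, for Mat\'ern kernels, $\sqrt n(\fn-f_P^*)$ converges in law to white noise. The limiting variance is $\kappa(d,s)$ times the efficiency bound, where $1<\kappa(d,s)<\infty$ (Theorem \ref{thm clt}).
\item If $d=1$ and $s>3/2$, then no nonzero functional $\int\fn g\,d\nu$ is consistent under Gaussian noise (Theorem \ref{thm line}).
\end{enumerate}
Thus, for estimating averages in dimension $d\ge3$, omitting regularization altogether costs only a constant factor in variance.

Asymptotic normality and efficiency of linear functionals are known for kernel ridge regression with a positive regularization parameter \citep{hirshberg2019,tuo2024}. Among estimators without tuning, nearest-neighbour matching has a bias of order $n^{-1/d}$ \citep{abadie2006}, and \citet{holzmann2024} recovered the parametric rate by fitting polynomials on higher-order Voronoi cells. For kernel interpolation, \citet{demarchi2010} and \citet{karvonen2019} proved stability estimates in terms of the fill distance and the separation radius of the design. For independent samples, the ratio of these two lengths grows polynomially, so those estimates lose powers of $n$. On the empirical side, \citet{nakkiran2020} observed that interpolating classifiers reproduce the label distribution on coarse regions of the input space. Our theorems prove a first-moment analogue for regression. To our knowledge, they are the first consistency and limit theorems for (\ref{interpolation}) with a fixed Sobolev kernel, random design and noisy labels in general dimension.

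The main difficulty is that a random design contains tight clusters, on which the interpolant amplifies the noise. Since we assume only an equivalence of norms, we have no decay estimates for the cardinal functions. We show instead that the local energy of the quadrature residual changes by at most a constant factor when the samples in a well-filled ball are rearranged. This decouples the energy from the clusters.

Section \ref{sec: preliminaries} fixes the function spaces. Section \ref{sec: main results} states the key lemmas and derives the theorems from them. The lemmas are proved in Section \ref{sec: proofs}, and standard Sobolev estimates are collected in the Appendix.

\section{Preliminaries}\label{sec: preliminaries}

The following assumption is in force throughout the paper.

\begin{assumption}[Sobolev RKHS]\label{ass sobolev}
Either $M=\bR^d$ and $\cX\subset M$ is a bounded Lipschitz domain, or $\cX=M$ is a closed smooth Riemannian manifold of dimension $d$. The probability measure $\nu$ on $\cX$ has a density $p$ that is bounded above and away from zero. The space $\cH$ is an RKHS on $M$ with kernel $K$, and it equals $H^s(M)$ with equivalent norms for some $s>d/2$.
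\end{assumption}

This covers any RKHS $\cH_0$ on a domain $\cX$ that is equivalent to $H^s(\cX)$. Indeed, if $E$ is a bounded extension operator, then $\|v|_\cX\|_{\cH_0}^2+\|v-E(v|_\cX)\|_{H^s}^2$ defines an equivalent squared norm on $H^s(\bR^d)$, whose kernel restricts to that of $\cH_0$.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for a two-sided bound. Unless stated otherwise, constants depend only on the objects in Assumption \ref{ass sobolev} and on fixed exponents, and $n$ is larger than such a constant.

Let $\langle\cdot,\cdot\rangle_\nu$ be the inner product of $L^2(\nu)$ and let $I_\nu:\cH\to L^2(\nu)$ be the restriction map, which has dense range. The operator $I_\nu I_\nu^*$ has eigenvalues $\mu_j\asymp j^{-\beta}$, and an orthonormal basis of eigenfunctions $e_j\in\cH$ with $\|e_j\|_\cH=\mu_j^{-1/2}$ \citep{steinwart2012,fischer2020}. For $\gamma\in\bR$, put
\[
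\|f\|_\gamma^2=\sum_{j=1}^\infty\mu_j^{-\gamma}\langle f,e_j\rangle_\nu^2,
\]
and let $[\cH]_\nu^\gamma$ be the completion of the span of the $e_j$ in this norm. Then $\|\cdot\|_0$ is the $L^2(\nu)$-norm and $\|\cdot\|_1\le\|\cdot\|_\cH$. For $0\le\gamma\le1$, real interpolation gives $[\cH]_\nu^\gamma=H^{\gamma s}(\cX)$ \citep[Theorem 4.6]{steinwart2012}. By duality, for $-1\le\gamma<0$,
\[
\|f\|_\gamma\asymp\sup\left\{\langle f,g\rangle_\nu:\|g\|_{H^{|\gamma|s}(\cX)}\le1\right\},
\]
which is a Sobolev norm of negative order $\gamma s$.

We also need local norms. Let $B(z,r)$ be the open ball and let $tB$ be the concentric dilate of a ball $B$. On a manifold, $|x-x'|$ is the geodesic distance, and calculations in a small ball are made in normal coordinates at its centre. We denote by $|v|_{s,B}$ the Sobolev--Slobodeckij seminorm of order $s$ on $B$. For an open set $U$, put
\[
\|v\|_{*,U}=\sup\{\langle v,u\rangle_\cH:\supp u\subset U,\ \|u\|_\cH\le1\}.
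\]
The squares of both quantities are summable over sets of bounded overlap (Proposition \ref{prop overlap}).

Let $B=B(z,r)$ with $z\in\cX$ and $r\le r_0$, where the constant $r_0$ is small enough that $\nu(B)\le1/2$. Proposition \ref{prop zeros} assigns to $B$ a fixed number of balls in $B\cap\cX$, with radii comparable to $r$. We say that a set \emph{fills} $B$ if it meets each of them. Thus $l$ independent samples fail to fill $B$ with probability $\lesssim\exp(-clr^d)$. If $v\in\cH$ vanishes on a set that fills $B$, then
\begin{equation}\label{zeros}
\|\chi_Bv\|_\cH+r^{-s}\|v\|_{L^2(3B)}\lesssim|v|_{s,3B},
\end{equation}
where $\chi_B$ is a standard cutoff that equals $1$ on $B$ and is supported in $2B$. Finally, we fix a smooth function $\omega:\bR^d\to[0,1]$ supported in $B(0,1/2)$ with $\omega(0)=1$.

\section{Main results}\label{sec: main results}

Let $P$ be a distribution on $\cX\times\bR$ with marginal $\nu$ and $\int y^2dP<\infty$. Write $\sigma^2(x)$ for the conditional variance of $y$, and put $\varepsilon_i=y_i-f_P^*(x_i)$. We set $X=\{x_1,\dots,x_n\}$ and $h=n^{-1/d}$, so that $h^{2s}=n^{-\beta}$. Fix a maximal $h$-separated set $\cZ\subset\cX$ and a measurable partition of $\cX$ into sets $A_z\subset B(z,h)$, $z\in\cZ$.

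Let $u_i\in\cH$ be the function of minimal norm with $u_i(x_j)=\delta_{ij}$, so that $\fn=\sum_iy_iu_i$, and write $Sf=\sum_if(x_i)u_i$. The orthogonal projection of $\cH$ onto $V_X=\{v\in\cH:v|_X=0\}$ is $\Pi_X=1-S$. For $g\in L^2(\nu)$, define the weights and the residual by
\[
w_i=w_i(g)=\langle u_i,g\rangle_\nu,\qquad\phi_X=\Pi_XI_\nu^*g.
\]
Then $\langle\fn,g\rangle_\nu=\sum_iw_iy_i$, and
\begin{equation}\label{identity}
\langle\phi_X,v\rangle_\cH=\langle g,v\rangle_\nu-\sum_{i=1}^nw_iv(x_i),\qquad v\in\cH.
\end{equation}

The first lemma controls the clusters of the design. Put $\theta=\min\{1,s-d/2\}$ and $a_*=d/\theta$. For a sufficiently large constant $C_0\ge1$, define
\[
\Xi_i=\prod_{j\ne i:\ |x_j-x_i|<h}C_0\left(\frac{h}{|x_j-x_i|}\right)^\theta\ge1,
\]
and let $N_i$ be the number of samples in $B(x_i,2h)$.

\begin{lemma}\label{lem clusters}
There are $\psi_i\in\cH$, depending only on $X$ and supported in $B(x_i,h/2)$, such that $\psi_i(x_j)=\delta_{ij}$ and
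\[
\|\psi_i\|_0^2+h^{2s}\|\psi_i\|_\cH^2\lesssim\Xi_i^2/n.
\]
Moreover, $\bE[N_i^k\Xi_i^a\mid x_i]\lesssim1$ for all $k\ge0$ and $0\le a<a_*$.
\end{lemma}

The second lemma controls the gaps. Using local gap sizes to avoid a logarithmic loss is an idea of \citet{krieg2024}.

\begin{lemma}\label{lem gaps}
There is a function $R\ge1$ on $\cX$, depending on $X$, with $\sup_x\bE R(x)^q\lesssim1$ for every $q\ge1$, such that
\[
\int_\cX v^2R^{-1}d\nu\lesssim h^{2s}\|v\|_\cH^2,\qquad v\in V_X.
\]
Consequently, $\bE\|\phi_X\|_\cH^2\lesssim h^{2s}\|g\|_0^2$.
\end{lemma}

Taking $v=\psi_i$ in (\ref{identity}) bounds $w_i$ in terms of $\Xi_i$ and the energy of $\phi_X$ near $x_i$. Lemma \ref{lem gaps} bounds only the total energy, which might be concentrated on the worst clusters. The central estimate of the paper rules this out. It is proved in Subsection \ref{sec: weights}.

\begin{lemma}\label{lem weights}
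For every $0\le a<a_*$ and $g\in L^2(\nu)$,
\[
\bE\sum_{i=1}^nw_i^2\,\Xi_i^{a-2}\lesssim\frac{\|g\|_0^2}{n},\qquad\bE\|\phi_X\|_0^2\lesssim h^{4s}\|g\|_0^2.
\]
\end{lemma}

We can now locate the threshold of consistency. Part (3) below is known under further assumptions \citep{rakhlin2019,buchholz2022,haas2023}. We include a short variant of the argument in those works, so that both directions hold in the same generality.

\begin{theorem}\label{thm consistency}
Let $P$ be any distribution with marginal $\nu$ and $\int y^2dP<\infty$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $d\ge2$ or $s<3/2$, then $\bE|\langle\fn-f_P^*,g\rangle_\nu|\to0$ for every $g\in L^2(\nu)$.
\item If $d\ge2$ or $s\le1$, then $\bE\|\fn-f_P^*\|_\gamma\to0$ for every $\gamma<0$.
\item If $\int\sigma^2d\nu>0$ and $\gamma\ge0$, then $\|\fn-f_P^*\|_\gamma$ does not tend to zero in probability.
\end{enumerate}
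\end{theorem}

\begin{proof}
In this proof, constants may also depend on $\int y^2dP$.

(1) The hypothesis says that $a_*>1$. Fix $1<a<\min\{2,a_*\}$. Let $t\in L^2(P)$, $t_i=t(x_i,y_i)$ and $T\ge1$. Given $x_i$, the variables $\Xi_i$ and $y_i$ are independent. Hence Lemmas \ref{lem clusters} and \ref{lem weights} give
\begin{equation}\label{l1}
\bE\sum_{\Xi_i\ge T}|w_it_i|\le T^{1-a}\Big(\bE\sum_iw_i^2\Xi_i^{a-2}\Big)^{1/2}\Big(\bE\sum_it_i^2\Xi_i^a\Big)^{1/2}\lesssim T^{1-a}\|g\|_0\|t\|_{L^2(P)}.
\end{equation}
For $f\in\cH$, apply (\ref{identity}) and Lemma \ref{lem gaps} to $f$, and (\ref{l1}) with $T=1$ to $f_P^*-f$. This yields
\begin{equation}\label{bias}
\bE|\langle Sf_P^*-f_P^*,g\rangle_\nu|\lesssim\big(h^s\|f\|_\cH+\|f_P^*-f\|_0\big)\|g\|_0.
\end{equation}
Since $\cH$ is dense in $L^2(\nu)$, the left side tends to zero.

It remains to treat $\sum_iw_i\varepsilon_i$. By (\ref{l1}), the terms with $\Xi_i\ge T$ or $\sigma(x_i)>T$ contribute at most $C\|g\|_0(T^{1-a}+\|\sigma\one_{\{\sigma>T\}}\|_0)$ to its first absolute moment. Given $X$, the other terms are independent and centred, so their sum has second moment $\lesssim T^{4-a}\|g\|_0^2/n$. Let $n\to\infty$ and then $T\to\infty$.

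(2) Now $a_*\ge2$. Let $\pi_J$ be the orthogonal projection of $L^2(\nu)$ onto the span of $\{e_j:J\le j<2J\}$. We claim that for every $\eta>0$, uniformly in $n$,
\begin{equation}\label{block}
\bE\|\pi_J\fn\|_0\lesssim J^\eta.
\end{equation}
Take $T=J^2$. Applying (\ref{l1}) with $a=3/2$ to each of the $J$ eigenfunctions gives
\[
\bE\Big\|\pi_J\sum_{\Xi_i\ge T}y_iu_i\Big\|_0\lesssim JT^{-1/2}=1.
\]
The rest of $\fn$ equals $F-\Pi_XF$, where $F=\sum_{\Xi_i<T}y_i\psi_i$. Group the terms of $F$ according to the set $A_z$ containing $x_i$. By Proposition \ref{prop overlap} and Lemma \ref{lem clusters}, for $0<\eta<1$,
\[
\bE\big[\|F\|_0^2+h^{2s}\|F\|_\cH^2\big]\lesssim\frac1n\,\bE\sum_{\Xi_i<T}N_iy_i^2\Xi_i^2\lesssim T^\eta.
\]
A unit vector $g$ in the range of $\pi_J$ satisfies $\|g\|_\infty\lesssim\|g\|_\cH\lesssim J^{\beta/2}$. Jensen's inequality for the measure $g^2\nu$ then gives $\int g^2R\,d\nu\lesssim J^{\beta/q}\|R\|_{L^q(\nu)}$. By Lemma \ref{lem gaps} and the Cauchy--Schwarz inequality,
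\[
\|\pi_J\Pi_XF\|_0\lesssim h^s\|F\|_\cH\,J^{\beta/(2q)}\|R\|_{L^q(\nu)}^{1/2}.
\]
The right side has mean $\lesssim J^{\eta+\beta/(2q)}$. As $\eta$ and $q$ are arbitrary, (\ref{block}) follows. Finally,
\[
\bE\|\fn-f_P^*\|_\gamma\lesssim\sum_{J=1,2,4,\dots}J^{\beta\gamma/2}\,\bE\|\pi_J(\fn-f_P^*)\|_0.
\]
Each term tends to zero by (1), and (\ref{block}) provides a summable bound when $\gamma<0$.

(3) It suffices to consider $\gamma=0$. Let $\cI$ be the set of indices $i$ for which $B(x_i,h)$ lies in $\cX$ and contains no other sample. Given $X$, let $y_i'$ be independent copies of the labels, and put $v=\sum_{i\in\cI}(y_i-y_i')u_i$. Then $\fn-v$ has the same law as $\fn$, so consistency would imply $\|v\|_0\to0$ in probability. Since $\|u_i\|_\cH\le\|\psi_i\|_\cH$ and $\Xi_i=1$ on $\cI$, we have $h^{2s}\bE\|v\|_\cH^2\lesssim1$. Ehrling's inequality, rescaled to the disjoint balls $B(x_i,h/2)$, gives for every $\eta>0$
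\[
\frac1n\sum_{i\in\cI}(y_i-y_i')^2=\frac1n\sum_{i\in\cI}v(x_i)^2\le\eta h^{2s}\|v\|_\cH^2+C_\eta\|v\|_0^2.
\]
So the left side would tend to zero in probability. It is dominated by an average of i.i.d.\ integrable variables, so its mean would tend to zero too. But that mean is at least $c\int\sigma^2d\nu-o(1)$.
\end{proof}

Next we determine the rates. Put
\[
r_n(\gamma)=\frac1n\sum_{j=1}^nj^{\beta\gamma}\asymp
\begin{cases}
n^{-1},&\gamma<-1/\beta,\\
n^{-1}\log n,&\gamma=-1/\beta,\\
n^{\beta\gamma},&\gamma>-1/\beta.
\end{cases}
\]

\begin{theorem}\label{thm rates}
Let $\gamma\le1$. Suppose that $d\ge3$ or $s<d$, that $f_P^*\in\cH$, and that $\sigma\le\sigma_+$. Then
\begin{align}
\bE\langle\fn-f_P^*,g\rangle_\nu^2&\lesssim\big(\sigma_+^2+n^{1-\beta}\|f_P^*\|_\cH^2\big)\frac{\|g\|_0^2}{n},\qquad g\in L^2(\nu),\label{functional rate}\\
\bE\|\fn-f_P^*\|_\gamma^2&\lesssim\big(\sigma_+^2+n^{1-\beta}\|f_P^*\|_\cH^2\big)r_n(\gamma).\label{norm rate}
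\end{align}
Conversely, for all $d$, $s$ and $f_P^*$, if $\sigma\ge\sigma_-$, then $\bE\|\fn-f_P^*\|_\gamma^2\gtrsim\sigma_-^2r_n(\gamma)$.
\end{theorem}

\begin{proof}
The condition on $d$ and $s$ says that $a_*>2$, so we may take $a=2$ in Lemmas \ref{lem clusters} and \ref{lem weights}. By (\ref{identity}),
\[
\langle\fn-f_P^*,g\rangle_\nu=\sum_iw_i\varepsilon_i-\langle\phi_X,f_P^*\rangle_\cH,
\]
and (\ref{functional rate}) follows from Lemmas \ref{lem gaps} and \ref{lem weights}. For (\ref{norm rate}), apply (\ref{functional rate}) to $e_1,\dots,e_n$. The remaining coefficients contribute at most
\[
\mu_n^{1-\gamma}\bE\|\fn-f_P^*\|_\cH^2\le\mu_n^{1-\gamma}\Big(\|f_P^*\|_\cH^2+\sigma_+^2\bE\sum_i\|\psi_i\|_\cH^2\Big)\lesssim n^{\beta\gamma}\big(n^{-\beta}\|f_P^*\|_\cH^2+\sigma_+^2\big),
\]
and $n^{\beta\gamma}\lesssim r_n(\gamma)$.

For the lower bound, take $g=v=e_j$ in (\ref{identity}). For $j\le cn$, Lemma \ref{lem gaps} gives
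\[
\bE\sum_iw_i(e_j)e_j(x_i)\ge1-Ch^s\mu_j^{-1/2}\ge1/2.
\]
Since $\bE\sum_ie_j(x_i)^2=n$, it follows that $\bE\sum_iw_i(e_j)^2\ge1/(4n)$. Bounding each mean squared coefficient below by its expected conditional variance, we get $\bE\|\fn-f_P^*\|_\gamma^2\ge\sigma_-^2(4n)^{-1}\sum_{j\le cn}\mu_j^{-\gamma}$.
\end{proof}

For $\gamma\ge0$, the upper bound shows that the exponent of \citet{yang2025} is sharp for these kernels. At $\gamma=0$ it gives a bounded risk, as predicted by \citet{mallinar2022}. If $d=2$ and $s\ge2$, then $a_*=2$, and the event $\{\max_i\Xi_i\le n\}$ has probability tending to one. On this event, the same proof with $a=2-\eta$ gives both upper bounds with an extra factor $n^\eta$.

To identify the limit law, we need more than an equivalence of norms.

\begin{assumption}[Mat\'ern kernel]\label{ass matern}
We have $M=\bR^d$, and $\|v\|_\cH^2=\int(b^2+|\xi|^2)^s|\widehat v(\xi)|^2d\xi$ for some $b>0$. The density $p$ is continuous on $\cX$. Moreover, $d\ge3$ or $s<d$.
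\end{assumption}

Multiplying $K$ by a constant does not change $\fn$, so the normalization of the norm is immaterial. The next lemma, proved in Subsection \ref{sec: local}, approximates the weights by bounded functions of the nearby samples.

\begin{lemma}\label{lem local}
Under Assumption \ref{ass matern}, there is $\kappa\in(1,\infty)$, depending only on $d$ and $s$, with the following property. For every $g\in C_c(\cX)$ and $\eta>0$, there are a number $\kappa'$ with $|\kappa'-\kappa|\le\eta$ and functions $W_i$ of the inputs, bounded uniformly in $i$ and $n$, such that
\[
\limsup_{n\to\infty}n\,\bE\sum_i\Big(w_i-\frac{g(x_i)W_i}{n}\Big)^2\le\eta,\qquad\frac1n\sum_i(g^2F)(x_i)W_i^2\to\kappa'\int g^2F\,d\nu.
\]
The second limit holds in mean, for every bounded measurable $F$. Consequently, for every $g\in L^2(\nu)$ and every such $F$,
\begin{equation}\label{lln}
n\sum_iw_i^2F(x_i)\to\kappa\int g^2F\,d\nu\quad\mbox{in mean}.
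\end{equation}
\end{lemma}

\begin{theorem}\label{thm clt}
Suppose that Assumption \ref{ass matern} holds, $\sigma$ is bounded and $f_P^*\in H^{d/2}(\cX)$. Then, for every $g\in L^2(\nu)$,
\[
\sqrt n\,\langle\fn-f_P^*,g\rangle_\nu\ \Longrightarrow\ N\Big(0,\ \kappa(d,s)\int g^2\sigma^2d\nu\Big).
\]
For every $\gamma<-1/\beta$, the error $\sqrt n(\fn-f_P^*)$ converges in law in $[\cH]_\nu^\gamma$ to the Gaussian white noise with these variances.
\end{theorem}

\begin{proof}
We first remove the bias. Let $c_j=\langle f_P^*,e_j\rangle_\nu$, $f_1=\sum_{j\le n}c_je_j$ and $f_2=f_P^*-f_1$. Since $H^{d/2}(\cX)=[\cH]_\nu^{1/\beta}$, we have $\sum_jjc_j^2<\infty$. By dominated convergence,
\begin{equation}\label{small bias}
n\big(h^{2s}\|f_1\|_\cH^2+\|f_2\|_0^2\big)\lesssim\sum_{j\le n}(j/n)^{\beta-1}jc_j^2+\sum_{j>n}jc_j^2\to0.
\end{equation}
Hence $\sqrt n\,\bE|\langle Sf_P^*-f_P^*,g\rangle_\nu|\to0$ by (\ref{bias}). If $\gamma<-1/\beta$, then $\sum_j\mu_j^{-\gamma}<\infty$. Applying Lemmas \ref{lem gaps} and \ref{lem weights} to each $e_j$ gives
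\[
\bE\|Sf_1-f_1\|_\gamma^2\lesssim h^{2s}\|f_1\|_\cH^2,\qquad\bE\sum_i\|u_i\|_\gamma^2\lesssim1/n.
\]
The second bound and the Cauchy--Schwarz inequality imply $\bE\|Sf_2\|_\gamma\lesssim\|f_2\|_0$. So (\ref{small bias}) also gives $\sqrt n\,\bE\|Sf_P^*-f_P^*\|_\gamma\to0$.

It remains to study $\zeta_n=\sqrt n\sum_i\varepsilon_iu_i$. By Lemma \ref{lem weights}, $\bE\langle\zeta_n,g\rangle_\nu^2\lesssim\|\sigma\|_\infty^2\|g\|_0^2$. Thus $\zeta_n$ is bounded in mean square in $[\cH]_\nu^{\gamma'}$ for $\gamma<\gamma'<-1/\beta$, and it is tight in $[\cH]_\nu^\gamma$ by the compact embedding. By the same bound and linearity in $g$, it suffices to prove the scalar limit for $g\in C_c(\cX)$.

Fix $\eta>0$, take $W_i$ and $\kappa'$ from Lemma \ref{lem local}, and put $\zeta_n'=n^{-1/2}\sum_ig(x_i)W_i\varepsilon_i$. Then
\[
\limsup_{n\to\infty}\bE\big(\langle\zeta_n,g\rangle_\nu-\zeta_n'\big)^2\le\eta\|\sigma\|_\infty^2.
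\]
Given the inputs, the terms of $\zeta_n'$ are independent and centred, and their total variance converges in mean to $\kappa'\int g^2\sigma^2d\nu$. Since $g$ and the $W_i$ are bounded, the conditional Lindeberg sum has mean at most $C\bE[\varepsilon_1^2\one_{\{|\varepsilon_1|>c\sqrt n\}}]$, which tends to zero. Hence $\zeta_n'$ converges in law to $N(0,\kappa'\int g^2\sigma^2d\nu)$. Letting $\eta\to0$ finishes the proof.
\end{proof}

To estimate $\int Gf_P^*\,dx$ for a known $G\in L^2(\cX)$, one takes $g=G/p$. Neither the estimate $\int G\fn\,dx$ nor the weights $w_i=\int Gu_i\,dx$ require knowledge of $p$. The efficiency bound for this problem is $\int g^2\sigma^2d\nu$ \citep{newey1994}, so $\kappa(d,s)$ is the exact price of interpolation. It does not depend on the domain, the density, the bandwidth, the noise law or the functional. If $G\ne0$ and $\sigma$ is a positive constant, then by (\ref{lln}) the standard error $\widehat\sigma(\sum_iw_i^2)^{1/2}$ gives asymptotically exact confidence intervals, for any consistent estimate $\widehat\sigma$.

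\begin{corollary}\label{corollary}
Assume the hypotheses of the upper bounds in Theorem \ref{thm rates}, and let constants depend on $f_P^*$ and $\sigma_+$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $f_P^*\in[\cH]_\nu^r$ with $r\ge1$, $0\le\gamma<1$ and $J=\lceil n^{1/(\beta r+1)}\rceil$, then
\[
\bE\Big\|\sum_{j\le J}\langle\fn,e_j\rangle_\nu e_j-f_P^*\Big\|_\gamma^2\lesssim n^{-\frac{\beta(r-\gamma)}{\beta r+1}}.
\]
\item Let $x_1',\dots,x_m'$ be new independent samples from a distribution $\nu'$ with bounded density $d\nu'/d\nu$. Then, with a constant that also depends on this bound,
\[
\bE\Big(\frac1m\sum_{k=1}^m\fn(x_k')-\int f_P^*d\nu'\Big)^2\lesssim\frac1n+\frac1m.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{functional rate}), the error in (1) is $\lesssim J^{1+\beta\gamma}/n+J^{-\beta(r-\gamma)}$. In (2), condition on the training data. The squared bias is controlled by (\ref{functional rate}) with $g=d\nu'/d\nu$. The variance is $\lesssim\|\fn\|_0^2/m$, which is controlled by (\ref{norm rate}) with $\gamma=0$.
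\end{proof}

So smoothing the interpolant after training recovers the minimax rate of \citet{fischer2020}, and averaging its predictions estimates a mean under covariate shift at the parametric rate.

Finally, we show that the restriction on the dimension is necessary. The following lemma is proved in Subsection \ref{sec: line}.

\begin{lemma}\label{lem line}
Let $\cX$ be an interval, $s>3/2$ and $g\in L^2(\nu)\setminus\{0\}$. There is $c>0$ such that $\limsup_n\bP[\max_i|w_i|\ge c]>0$.
\end{lemma}

\begin{theorem}\label{thm line}
Let $\cX$ be an interval and $s>3/2$. Suppose that the noise is $N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs. Then $\langle\fn-f_P^*,g\rangle_\nu$ does not tend to zero in probability for any $g\in L^2(\nu)\setminus\{0\}$. In particular, $\fn$ is inconsistent in $\|\cdot\|_\gamma$ for every $\gamma\in\bR$.
\end{theorem}

\begin{proof}
Given $X$, the error of the functional is Gaussian with variance $\sigma^2\sum_iw_i^2$. On the event of Lemma \ref{lem line}, its modulus exceeds $c\sigma$ with conditional probability at least $0.3$. For the last claim, take $g=e_1$.
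\end{proof}

\begin{example}[Laplace kernel]
The kernel $\exp(-b|x-x'|)$ on $\bR^d$ is a Mat\'ern kernel with $s=(d+1)/2$. Hence Theorems \ref{thm consistency}, \ref{thm rates} and \ref{thm clt} apply to it in every dimension $d\ge2$.
\end{example}

\begin{example}[Neural tangent kernels]
On the sphere $\bS^d$, the neural tangent kernel of a fully connected ReLU network with bias terms has an RKHS equivalent to $H^{(d+1)/2}(\bS^d)$ \citep{chen2021,haas2023}. Theorems \ref{thm consistency} and \ref{thm rates} therefore apply for all $d\ge2$.
\end{example}

\begin{example}[Equal spectral indices]
The spaces $H^2((0,1))$ and $H^6((0,1)^3)$ both have eigenvalue decay $\beta=4$. Both have embedding index $1/4$, this being the infimum of the $\alpha$ with $[\cH]_\nu^\alpha\hookrightarrow L^\infty(\nu)$. The lower bounds of \citet{yang2025} are the same for the two. Yet for $\gamma<-1/4$, interpolation is inconsistent in the first space and attains the parametric rate in the second.
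\end{example}

We have not decided the consistency of functionals for $d=1$ and $s=3/2$, or the exact rates for $d\le2$ and $s\ge d$. We also have no closed formula for $\kappa(d,s)$. It would be interesting to know whether $\kappa(d,(d+1)/2)\to1$ as $d\to\infty$.

\section{Proofs of technical results}\label{sec: proofs}

\subsection{Proof of Lemma \ref{lem clusters}}

Use the coordinates $t=(x-x_i)/h$, in which the other samples are $t_j$. By scaling, it suffices to find $\psi$ supported in $B(0,1/2)$ with $\psi(0)=1$, $\psi(t_j)=0$ and $\|\psi\|_{H^s}\lesssim\Xi_i$. If $\theta=s-d/2$, take $\psi=\omega(\cdot/r)$ with $r=\min\{1,\min_j|t_j|\}$. Its norm is $\lesssim r^{-\theta}\le\Xi_i$. Otherwise $\theta=1$, and we take
\[
\psi(t)=\omega(t)\prod_{|t_j|<1}\Big(1-\frac{t\cdot t_j}{|t_j|^2}\Big).
\]
On functions supported in $B(0,1/2)$, multiplication by the $j$-th factor has $H^s$-operator norm at most $C_0/|t_j|$. This gives the required bound.

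If $a\theta<d$, independence gives
\[
\bE[\Xi_i^a\mid x_i]\le\Big(1+\int_{B(x_i,h)}C_0^a\Big(\frac h{|x-x_i|}\Big)^{a\theta}d\nu(x)\Big)^{n-1}\le(1+C/n)^n\lesssim1.
\]
Given $x_i$, the variable $N_i-1$ is binomial with bounded mean, so each of its moments is bounded. H\"older's inequality completes the proof.

\subsection{Proof of Lemma \ref{lem gaps}}\label{sec: gaps}

For $z\in\cZ$, put $B_{z,k}=B(z,2^kh)$ for $k_0\le k\le k_1$. Here $k_1$ is the largest integer with $2^{k_1}h\le r_0$. The constant $k_0\ge1$ is chosen so that $\lceil n/2\rceil$ samples fill any given $B_{z,k}$ with probability at least $3/4$. For fixed $k$, the balls $3B_{z,k}$ overlap at most $C2^{kd}$ times. Let $k_z$ be the first $k$ for which $X$ fills $B_{z,k}$, with $k_z=k_1+1$ if there is none. Then
\begin{equation}\label{tail}
\bP[k_z\ge k]\lesssim\exp(-c2^{kd}).
\end{equation}
Define $R=2^{(2s+d+1)k_z}$ on $A_z$. Its moments are bounded by (\ref{tail}). For $v\in V_X$ and $k\le k_1$, inequality (\ref{zeros}) and Proposition \ref{prop overlap} give
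\[
\sum_{z:\,k_z=k}\int_{A_z}v^2d\nu\lesssim(2^kh)^{2s}2^{kd}\|v\|_\cH^2.
\]
This also holds for $k=k_1+1$, because then $2^kh>r_0$. Dividing by $2^{(2s+d+1)k}$ and summing over $k$ proves the first inequality. Since $\|\phi_X\|_\cH^2=\langle g,\phi_X\rangle_\nu$, the Cauchy--Schwarz inequality now gives $\|\phi_X\|_\cH^2\lesssim h^{2s}\int g^2R\,d\nu$. Taking expectations proves the second.

\subsection{Proof of Lemma \ref{lem weights}}\label{sec: weights}

We may assume $\|g\|_0=1$, and we keep the notation of Subsection \ref{sec: gaps}. For a ball $B$ of radius $r\le r_0$ and any finite set $X'\subset\cX$, define the local energy
\[
\cE_{X'}(B)=|\phi_{X'}|_{s,3B}^2+\|\phi_{X'}\|_{*,2B}^2+r^{2s}\int_{2B}g^2d\nu.
\]

\emph{Step 1: rearranging the points in a ball.} We claim that if $X'\setminus B=X''\setminus B$ and both sets fill $B$, then
\begin{equation}\label{comparison}
\cE_{X'}(B)\asymp\cE_{X''}(B).
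\end{equation}
The constants do not depend on the number or the positions of the points.

Write $\phi'$ and $\phi''$ for the two residuals, and $\chi=\chi_B$. The function $v=\phi''-(1-\chi)\phi'$ lies in $V_{X''}$, and $(1-\chi)v$ lies in $V_{X'}$. By (\ref{identity}), we have $\langle\phi'',v\rangle_\cH=\langle g,v\rangle_\nu$ and $\langle\phi',(1-\chi)v\rangle_\cH=\langle g,(1-\chi)v\rangle_\nu$. Therefore
\[
\|v\|_\cH^2=\langle g,\chi v\rangle_\nu-\langle\phi',\chi v\rangle_\cH+\langle\chi\phi',v\rangle_\cH.
\]
Inequality (\ref{zeros}) applies to both $v$ and $\phi'$. It gives $\|\chi v\|_\cH+r^{-s}\|\chi v\|_0\lesssim\|v\|_\cH$ and $\|\chi\phi'\|_\cH\lesssim|\phi'|_{s,3B}$. Hence $\|v\|_\cH^2\lesssim\cE_{X'}(B)$. Since $\phi''-\phi'=v-\chi\phi'$, also $\|\phi''-\phi'\|_\cH^2\lesssim\cE_{X'}(B)$. The triangle inequality gives $\cE_{X''}(B)\lesssim\cE_{X'}(B)$, and symmetry gives (\ref{comparison}).

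\emph{Step 2: the energy determined by the outside points.} For each $B=B_{z,k}$, fix a finite subset of $B\cap\cX$ that fills $B$. Let $\alpha_B(l)$ be the mean of $\cE_{X'}(B)$ when $X'$ consists of this subset and $l$ independent points with law $\nu(\cdot\mid B^c)$. We claim that
\begin{equation}\label{outside}
\sum_{z\in\cZ}\alpha_{B_{z,k}}(l)\lesssim2^{(2s+2d)k}h^{2s},\qquad n/2\le l\le n.
\end{equation}
Extend the sample to an infinite i.i.d.\ sequence, and let $X^{(m)}$ be the set of its first $m$ points. Let $\tau$ be the index of the $l$-th point outside $B$. Then $\bE[\tau-l]=l\nu(B)/(1-\nu(B))\lesssim2^{kd}$. By Markov's inequality and the choice of $k_0$, the event
\[
\{X^{(l)}\mbox{ fills }B\}\cap\{\tau\le l+C2^{kd}\}
\]
has probability at least $1/2$ for a suitable $C$. This event is determined by the indicators $\one_B(x_i)$ and the points inside $B$. It is therefore independent of the subsequence of points outside $B$, which is i.i.d.\ with law $\nu(\cdot\mid B^c)$. Applying (\ref{comparison}) to $X^{(\tau)}$ on this event, we obtain
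\[
\alpha_B(l)\lesssim\sum_{l\le m\le l+C2^{kd}}\bE\,\cE_{X^{(m)}}(B).
\]
The range of $m$ does not depend on $z$. For each such $m$, Proposition \ref{prop overlap} and Lemma \ref{lem gaps} give
\[
\sum_z\bE\,\cE_{X^{(m)}}(B_{z,k})\lesssim2^{kd}\big(m^{-\beta}+(2^kh)^{2s}\big).
\]
This proves (\ref{outside}).

\emph{Step 3: decoupling.} Put $\Gamma_z=\|\phi_X\|_{*,B(z,2h)}^2+h^{-2s}\|\phi_X\|_{L^2(B(z,h))}^2$. Let $F_z\ge0$ be functions of $X\cap B(z,2h)$ such that $\bE F_z^q\lesssim1$ for some $q>1$. We claim that
\begin{equation}\label{decoupling}
\bE\sum_{z\in\cZ}F_z\Gamma_z\lesssim h^{2s}.
\end{equation}
For $k\le k_1$ and $B=B_{z,k}$, let $\Omega_{z,k,N}$ be the event that $k_z=k$ and $B$ contains exactly $N$ samples. Its probability is bounded both by (\ref{tail}) and by the Chernoff bound $\exp(C2^{kd}-N)$. A geometric mean with small weight on the second bound gives
\[
\bP[\Omega_{z,k,N}]\lesssim\exp(-c2^{kd}-cN).
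\]
On this event, $\Gamma_z\lesssim2^{2sk}\cE_X(B)$ by (\ref{zeros}). Both the event and $F_z$ are determined by $X\cap B$. Given $X\cap B$, the other $n-N$ samples are i.i.d.\ with law $\nu(\cdot\mid B^c)$. So (\ref{comparison}) and H\"older's inequality yield
\[
\bE[F_z\Gamma_z\one_{\Omega_{z,k,N}}]\lesssim2^{2sk}\alpha_B(n-N)\,\bE[F_z\one_{\Omega_{z,k,N}}]\lesssim2^{2sk}\alpha_B(n-N)\exp(-c'2^{kd}-c'N).
\]
For $N\le n/2$, sum over $z$ using (\ref{outside}), and then over $k$ and $N$. The total is $\lesssim h^{2s}$.

The remaining cases are $N>n/2$ and $k_z=k_1+1$. For each $z$, they have total probability $\lesssim e^{-cn}$. Since $|\cZ|\lesssim n$ and always $\Gamma_z\lesssim h^{-2s}$, H\"older's inequality shows that their contribution is exponentially small. This proves (\ref{decoupling}).

\emph{Step 4: conclusion.} Taking $F_z=1$ gives $\bE\|\phi_X\|_0^2\lesssim h^{4s}$. Next, take $F_z=\sum_{x_i\in A_z}\Xi_i^a$, which depends only on $X\cap B(z,2h)$. Choose $q>1$ with $aq<a_*$. By Lemma \ref{lem clusters},
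\[
\bE F_z^q\le\bE\sum_{x_i\in A_z}N_i^{q-1}\Xi_i^{aq}\lesssim n\nu(A_z)\lesssim1.
\]
By (\ref{identity}), $w_i=\langle g,\psi_i\rangle_\nu-\langle\phi_X,\psi_i\rangle_\cH$. If $x_i\in A_z$, then $\psi_i$ is supported in $B(z,2h)$, so
\[
w_i^2\lesssim\frac{\Xi_i^2}{n}\Big(\int_{B(z,2h)}g^2d\nu+h^{-2s}\Gamma_z\Big).
\]
Multiply by $\Xi_i^{a-2}$, sum over $i$ and apply (\ref{decoupling}). This completes the proof.

\subsection{Proof of Lemma \ref{lem local}}\label{sec: local}

We compare $\phi_X$ with solutions of Dirichlet problems on cubes, as in the variational approach to stochastic homogenization \citep{dalmaso1986}. Write $[u,v]=\int|\xi|^{2s}\widehat u\,\overline{\widehat v}\,d\xi$ and $[v]=[v,v]^{1/2}\le\|v\|_\cH$. Fix a nonzero $g\in C_c(\cX)$, and let $G=gp$, extended by zero. We use two parameters, $\delta\in(0,1)$ and a large $L$, and put $\ell=\sqrt L$. Limits are taken in the order $n\to\infty$, $L\to\infty$, $\delta\to0$. Constants may depend on $g$, and dependence on $L$ or $\delta$ is shown by subscripts.

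\emph{Step 1: the cell problem.} Let $\square_t=(-t/2,t/2)^d$. For a finite set $Z\subset\square_L$, consider the functions in $H^s(\bR^d)$ that vanish on $Z$ and outside $\square_{L-2\ell}$. They form a Hilbert space under $[\cdot,\cdot]$. Let $\varphi_Z$ be the element with $[\varphi_Z,v]=\int v\,dx$ for all $v$ in this space. It is a projection of $\varphi_\emptyset$, so $[\varphi_Z]\le C_L$.

Let $\rho(Z)\le L$ be the maximum of $1$ and the radius of the largest ball in $\square_L\setminus Z$. Every ball of radius $2\rho(Z)$ contains a zero of $\varphi_Z$, so Proposition \ref{prop zeros} gives $\|\varphi_Z\|_{L^2}\lesssim\rho(Z)^s[\varphi_Z]$. Together with $[\varphi_Z]^2\le L^{d/2}\|\varphi_Z\|_{L^2}$, this yields
\begin{equation}\label{cell}
\|\varphi_Z\|_{L^2}^2\lesssim L^d\rho(Z)^{4s}.
\end{equation}
For $x\in Z\cap\square_{L-\ell}$ with $\dist(x,Z\setminus\{x\})\ge\delta$, put
\[
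W(x,Z)=\int\omega_x\,dt-[\varphi_Z,\omega_x],\qquad\omega_x=\omega((\cdot-x)/\delta).
\]
For all other $x\in Z$, put $W(x,Z)=0$. Then $|W|\le C_{\delta,L}$. Define
\[
\kappa_{\delta,L}=L^{-d}\,\bE\sum_{x\in Z}W(x,Z)^2,
\]
where $Z$ is a Poisson process of unit intensity on $\square_L$. This number does not depend on $\cX$, $p$, $b$ or $g$.

Now take the cubes of a grid of side $\sqrt h$ that meet $\supp g$. For large $n$, they lie in a fixed compact subset of $\cX$. In the cube with centre $z$, place a maximal regular array of disjoint cells $Q=c_Q+h_Q\square_L$, where $h_Q=(np(z))^{-1/d}\asymp h$. The cells cover $\supp g$ up to volume $o(1)$, and $nh_Q^dp(x)\to1$ uniformly in $Q$ and $x\in Q$. Write $Q_t=c_Q+h_Q\square_{L-t}$ and $G_Q=G(c_Q)$, and set
\[
Z_Q=\frac{(X\cap Q)-c_Q}{h_Q},\qquad\varphi_Q=h_Q^{2s}\varphi_{Z_Q}\Big(\frac{\cdot-c_Q}{h_Q}\Big),\qquad\tphi=\sum_QG_Q\varphi_Q\in V_X.
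\]
By scaling, $[\varphi_Q,v]=\int v\,dx$ for every $v\in V_X$ that vanishes outside $Q_{2\ell}$. A union bound gives $\bP[\rho(Z_Q)>t]\lesssim L^de^{-ct^d}$ for $t\ge1$. Hence, by (\ref{cell}),
\begin{equation}\label{tphi}
\|\tphi\|_{L^2}^2\le C_Lh^{4s},\qquad\bE\|\tphi\|_{L^2}^2\lesssim h^{4s}(\log L)^{4s/d}.
\end{equation}
We define $W_i=W((x_i-c_Q)/h_Q,Z_Q)$ if $x_i\in Q$, and $W_i=0$ if $x_i$ lies in no cell.

\emph{Step 2: comparison of energies.} Call a random variable $\Delta$ negligible if $\lim_L\limsup_nh^{-2s}\bE|\Delta|=0$. We show that $\|\phi_X-\tphi\|_\cH^2$ is negligible. Put $\cJ(v)=2\int Gv\,dx-\|v\|_\cH^2$. By (\ref{identity}),
\begin{equation}\label{gap}
\|\phi_X-\tphi\|_\cH^2=\cJ(\phi_X)-\cJ(\tphi).
\end{equation}
We compare both terms with
\[
\Sigma=\sum_QG_Q^2[\varphi_Q]^2=\sum_QG_Q^2\int\varphi_Q\,dx\le C_Lh^{2s}.
\]
The cubes $Q_{2\ell}$ are at distance $\gtrsim\ell h$ from each other. By the uniform continuity of $G$, Proposition \ref{prop form}(1) and the form of the Mat\'ern norm, respectively,
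\begin{gather*}
\Big|\int G\tphi\,dx-\Sigma\Big|\le o(1)\|\tphi\|_{L^2},\qquad\big|[\tphi]^2-\Sigma\big|\lesssim(\ell h)^{-2s}\|\tphi\|_{L^2}^2,\\
0\le\|\tphi\|_\cH^2-[\tphi]^2\le\eta[\tphi]^2+C_\eta\|\tphi\|_{L^2}^2\quad\mbox{for every }\eta>0.
\end{gather*}
By (\ref{tphi}), the first and third differences are $o(h^{2s})$ for fixed $L$, and the second is negligible. So $\cJ(\tphi)-\Sigma$ is negligible.

Next, choose cutoffs $0\le\chi_Q\le1$ that equal $1$ on $Q_{4\ell}$, are supported in $Q_{2\ell}$, and have $j$-th derivatives of size $O((\ell h)^{-j})$. Since $\int\chi_Q\phi_X\,dx=[\varphi_Q,\chi_Q\phi_X]$, we have
\[
2G_Q\int\chi_Q\phi_X\,dx-[\chi_Q\phi_X]^2\le G_Q^2[\varphi_Q]^2.
\]
Both parts of Proposition \ref{prop form}, with $\chi=\sum_Q\chi_Q$, give for large $n$
\[
\sum_Q[\chi_Q\phi_X]^2\le(1+\eta)\|\phi_X\|_\cH^2+C_\eta(\ell h)^{-2s}\|\phi_X\|_0^2.
\]
Combining the last two inequalities,
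\[
\cJ(\phi_X)-\Sigma\le C\Big\|G-\sum_QG_Q\chi_Q\Big\|_{L^2}\|\phi_X\|_0+\eta\|\phi_X\|_\cH^2+C_\eta(\ell h)^{-2s}\|\phi_X\|_0^2.
\]
By Lemmas \ref{lem gaps} and \ref{lem weights}, the right side has mean $\lesssim h^{2s}(\sqrt{\ell/L}+o(1)+\eta+C_\eta\ell^{-2s})$. As $\eta$ is arbitrary, the nonnegative quantity (\ref{gap}) is negligible.

\emph{Step 3: comparison of weights.} Put $h_i=h_Q$ if $x_i\in Q$, and $h_i=h$ if $x_i$ lies in no cell. Put $G_i=G_Q$ if $x_i\in Q_\ell$ for some $Q$, and $G_i=0$ otherwise. Let $\widetilde w_i=G_ih_i^dW_i$. Call $i$ isolated if $\dist(x_i,X\setminus\{x_i\})\ge\delta h_i$. For $x_i\in Q_\ell$, this agrees with the condition in the definition of $W$.

If $i$ is not isolated, then $\widetilde w_i=0$ and $\Xi_i\gtrsim\delta^{-\theta}$. Lemma \ref{lem weights} with $2<a<a_*$ therefore gives
\begin{equation}\label{crowded}
n\,\bE\sum_{i\text{ not isolated}}(w_i-\widetilde w_i)^2\lesssim\delta^{\theta(a-2)}.
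\end{equation}
For isolated $i$, the functions $\omega_i=\omega((\cdot-x_i)/(\delta h_i))$ have disjoint supports, and $\omega_i(x_j)=\delta_{ij}$. Scaling gives $\widetilde w_i=G_Q(\int\omega_i\,dx-[\varphi_Q,\omega_i])$ when $x_i\in Q_\ell$. So (\ref{identity}) yields
\[
w_i-\widetilde w_i=\int(G-G_i)\omega_i\,dx-\langle\phi_X-\tphi+\phi^\circ,\omega_i\rangle_\cH-\sum_{Q:\,x_i\notin Q_\ell}G_Q[\varphi_Q,\omega_i],
\]
where $\phi^\circ$ is defined by $\langle\phi^\circ,v\rangle_\cH=\langle\tphi,v\rangle_\cH-[\tphi,v]$. For each of the three terms, we estimate $n$ times the sum of its squares over isolated $i$.

For the first term, the mean of this quantity is $\lesssim\ell/L+o(1)$. This holds because $G$ is uniformly continuous and the cubes $Q_\ell$ cover $\supp G$ up to volume $O(\ell/L)+o(1)$.

For the second term, Proposition \ref{prop overlap} and $\|\omega_i\|_\cH^2\le C_\delta h^{d-2s}$ give the bound $C_\delta h^{-2s}\|\phi_X-\tphi+\phi^\circ\|_\cH^2$. The function $\phi^\circ$ is obtained from $\tphi$ by the Fourier multiplier $1-|\xi|^{2s}(b^2+|\xi|^2)^{-s}\in[0,1]$. Hence $\|\phi^\circ\|_\cH^2\le\|\tphi\|_\cH^2-[\tphi]^2$. By Step 2, the mean of the bound vanishes as $n\to\infty$ and $L\to\infty$.

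In the third term, the supports of $\varphi_Q$ and $\omega_i$ are at distance at least $r=c\ell h$. By Proposition \ref{prop form}(1), this term has modulus $\lesssim\int\omega_i\,(k_r*|\tphi|)\,dx$. The Cauchy--Schwarz and Young inequalities give the bound $C(\ell h)^{-4s}\|\tphi\|_{L^2}^2$, whose mean vanishes in the limit by (\ref{tphi}).

Finally, $n\widetilde w_i-g(x_i)W_i\to0$ uniformly, for fixed $\delta$ and $L$. Together with (\ref{crowded}), this proves
\begin{equation}\label{approximation}
\lim_{\delta\to0}\limsup_{L\to\infty}\eta_{\delta,L}=0,\qquad\eta_{\delta,L}:=\limsup_{n\to\infty}n\,\bE\sum_i\Big(w_i-\frac{g(x_i)W_i}n\Big)^2.
\end{equation}

\emph{Step 4: the law of large numbers.} Fix $\delta$ and $L$. Recall that $nh_Q^dp\to1$ uniformly on the cells. So the pair $(Z_Q,Z_{Q'})$ converges in total variation to two independent unit Poisson processes on $\square_L$, uniformly over $Q\ne Q'$. The sums $\sum_{x_i\in Q}W_i^2\le C_{\delta,L}|Z_Q|$ have bounded fourth moments. Hence their means tend to $L^d\kappa_{\delta,L}$ and their covariances tend to zero, uniformly. Since $n\nu(Q)\to L^d$, computing the mean and variance gives, for bounded continuous $F$,
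\[
\frac1n\sum_i(g^2F)(x_i)W_i^2\to\kappa_{\delta,L}\int g^2F\,d\nu\quad\mbox{in mean}.
\]
As $g$ and the $W_i$ are bounded, this extends to bounded measurable $F$ by approximation in $L^1(\nu)$.

With $F=1$, the triangle inequality gives
\[
\limsup_{n\to\infty}\Big|\Big(n\,\bE\sum_iw_i^2\Big)^{1/2}-\sqrt{\kappa_{\delta,L}}\,\|g\|_0\Big|\le\sqrt{\eta_{\delta,L}}.
\]
By (\ref{approximation}), $n\,\bE\sum_iw_i^2$ has a finite limit $\kappa\|g\|_0^2$, and $\lim_\delta\limsup_L|\kappa_{\delta,L}-\kappa|=0$. The last relation shows that $\kappa$ depends only on $d$ and $s$. Choosing $\delta$ small and then $L$ large proves the approximation claimed in the lemma. Letting $\eta\to0$ gives (\ref{lln}) for $g\in C_c(\cX)$, and Lemma \ref{lem weights} with $a=2$ extends it to $L^2(\nu)$.

\emph{Step 5: $\kappa>1$.} We may take $\cX=(0,1)^d$ and $p=g=1$. By (\ref{bias}), $\bE\sum_iw_i\to1$. Hence (\ref{lln}) gives $n\,\bE\sum_i(w_i-1/n)^2\to\kappa-1$. Divide $\cX$ into equal cubes $Q$ with centres $c_Q$ and side $r\sim Lh$. Put $\omega_Q=\omega((\cdot-c_Q)/r)$ and
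\[
\Delta_Q=\int\omega_Q\,dx-\frac1n\sum_i\omega_Q(x_i)=\langle\phi_X,\omega_Q\rangle_\cH+\sum_i\Big(w_i-\frac1n\Big)\omega_Q(x_i).
\]
The first expression gives $n\,\bE\sum_Q\Delta_Q^2\to\|\omega\|_{L^2}^2$ and $n\,\bE\sum_Q|X\cap Q|\,\Delta_Q^2\le C_L$. Proposition \ref{prop overlap} and Lemma \ref{lem gaps} give $n\,\bE\sum_Q\langle\phi_X,\omega_Q\rangle_\cH^2\lesssim L^{d-2s}$. Multiply the identity by $n\Delta_Q$, sum over $Q$, take expectations and use the Cauchy--Schwarz inequality. In the limit,
\[
\|\omega\|_{L^2}^2\le CL^{d/2-s}+\sqrt{C_L(\kappa-1)}.
\]
Since $s>d/2$, a large fixed $L$ forces $\kappa>1$.

\subsection{Proof of Lemma \ref{lem line}}\label{sec: line}

Here $h=1/n$, and constants may depend on $g$. Let $K^X$ be the reproducing kernel of $V_X$. If a point $x$ is added to $X$, its cardinal function is $K^X(\cdot,x)/K^X(x,x)$. Its weight in the enlarged sample is therefore
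\begin{equation}\label{new weight}
\phi_X(x)/K^X(x,x).
\end{equation}
We will show that this is often bounded away from zero when $x$ is within $h^2$ of another sample.

\emph{Step 1: a compactness argument.} Let $I=[0,1]$. For $A\ge1$, let $\cC_A$ be the set of pairs $(\cK,\Phi)$ with the following properties: $\cK$ is a kernel on $I$ whose RKHS is $H^s(I)$, with norms equivalent within a factor $A$; $\|\Phi\|_{H^s(I)}\le A$; and $|\Phi(0)|\ge1/A$. For a tuple $T$ of distinct points of $I$, consider the subspace of this RKHS that vanishes on $T$. Let $\cK^T$ be its kernel, and let
\[
\Phi_T=\Phi-\cK(\cdot,T)\cK(T,T)^{-1}\Phi(T)
\]
be the projection of $\Phi$ onto it. Since $s>3/2$, the space $H^s(I)$ embeds in $C^{1,\alpha}(I)$ for some $\alpha>0$. Hence
\begin{equation}\label{holder}
\|\Phi_T\|_{C^{1,\alpha}}\le C_A,\qquad\cK^T(t,t)\le C_A\dist(t,T)^2.
\end{equation}
We claim that
\[
D(\cK,\Phi):=\int_I|\Phi_{(t)}'(t)|\,dt+\int_{I^2}|\Phi_{(t_1,t_2)}'(t_2)|\,dt_1dt_2\ge c_A>0\quad\mbox{on }\cC_A.
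\]
Let $k_t$ be the kernel sections of $H^s(I)$. We can write $\cK(t,t')=\langle\Lambda k_t,k_{t'}\rangle_{H^s}$ with a self-adjoint operator $A^{-2}\le\Lambda\le A^2$. The set $\cC_A$ is sequentially compact for weak operator convergence of $\Lambda$ and weak convergence of $\Phi$. Under this convergence, $\cK$, $\partial_1\cK$, $\Phi$ and $\Phi'$ converge pointwise. So $D$ is continuous by (\ref{holder}) and dominated convergence, and it suffices to show that $D\ne0$.

Suppose $D=0$. By continuity, the integrands vanish for all $t$ and all $t_1\ne t_2$. Put $\Psi=\Phi_{(0)}$ and $q(t)=\cK^{(0)}(t,t)^{1/2}$. Then $\Psi(0)=\Psi'(0)=0$, and for $t>0$,
\[
0=\Phi_{(0,t)}'(t)=\Psi'(t)-\Psi(t)\frac{q'(t)}{q(t)}.
\]
Thus $\Psi/q$ is constant on $(0,1]$. Testing the evaluation at $t$ on the identity function gives $q(t)\ge ct$, while $\Psi(t)=o(t)$. Hence $\Psi=0$, which means that $\Phi$ is a multiple of $\cK(\cdot,0)$. By the same argument, it is a multiple of $\cK(\cdot,1)$. These two functions are linearly independent, so $\Phi=0$. This contradicts $|\Phi(0)|\ge1/A$ and proves the claim.

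The integrands are bounded. So for each pair in $\cC_A$ there are $k\in\{1,2\}$ and a set of $T\in I^k$ of measure at least $c$ on which $|\Phi_T'(t_k)|\ge c$, with $c$ depending only on $A$. For such $T$ and small $h$, (\ref{holder}) gives
\begin{equation}\label{large}
h\,|\Phi_T(t)|/\cK^T(t,t)\ge c'\qquad\mbox{for }t\in I\setminus T,\ |t-t_k|\le h.
\end{equation}

\emph{Step 2: many locations give a pair in $\cC_A$.} Divide $\cX$ into $n$ equal intervals $Q$, and let $\omega_Q$ be $\omega$ rescaled to $Q$. Each $Q$ contains no sample with probability at least $c$, and in that case $\langle\phi_X,\omega_Q\rangle_\cH=\langle g,\omega_Q\rangle_\nu$. By Proposition \ref{prop overlap},
\[
\bE\|\phi_X\|_\cH^2\gtrsim h^{2s-1}\sum_Q\langle g,\omega_Q\rangle_\nu^2\gtrsim h^{2s},
\]
because $h^{-1}\sum_Q\langle g,\omega_Q\rangle_\nu^2$ converges to a positive multiple of $\int(gp)^2dx$.

Let $z\sim\nu$ be independent of $X$. Then $\bE[g(z)\phi_X(z)]=\bE\|\phi_X\|_\cH^2\gtrsim h^{2s}$, while $\bE\phi_X(z)^2\lesssim h^{4s}$ by Lemma \ref{lem weights}. For small $c_1>0$, the event $\Omega=\{|\phi_X(z)|\ge c_1h^{2s}\}$ thus satisfies $\bE[g(z)^2\one_\Omega]\gtrsim1$. Since $g^2$ is integrable, $\bP[\Omega]\ge c_2>0$ for all large $n$.

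Choose $\delta$ small, $A_0$ large and then $A_1$ large. With probability at least $1-c_2/2$, all of the following hold:
\begin{enumerate}[label=(\roman*)]
\item $[z-\delta h,z+2\delta h]\subset\cX\setminus X$;
\item $X$ fills $B=B(z,A_0h)$;
\item $|\phi_X|_{s,3B}^2\le A_1h^{2s+1}$.
\end{enumerate}
For (iii), integrate over $z$ and use Lemma \ref{lem gaps} and Markov's inequality. Define, for $t,t'\in I$,
\[
\cK(t,t')=h^{1-2s}K^X(z+\delta ht,z+\delta ht'),\qquad\Phi(t)=h^{-2s}\phi_X(z+\delta ht).
\]
The norm of $u$ in the RKHS of $\cK$ is the infimum of $h^{s-1/2}\|v\|_\cH$ over $v\in V_X$ with $v(z+\delta h\,\cdot)=u$ on $I$. By (i), we may take for $v$ a rescaled extension of $u$ supported in $[-1,2]$, so this norm is at most $C\|u\|_{H^s(I)}$. By (ii) and (\ref{scaled zeros}), it is at least $c\|u\|_{H^s(I)}$. Inequality (\ref{scaled zeros}) and (iii) also bound $\|\Phi\|_{H^s(I)}$. Hence, for a fixed $A$, with probability at least $c_2/2$ condition (i) holds and $(\cK,\Phi)\in\cC_A$.

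\emph{Step 3: counting close pairs.} For $k\in\{1,2\}$, add $k+1$ independent samples to $X$. Let $\Omega_k$ be the event that they lie in an interval of length $h$, the last two are within $h^2$ of each other, and the last has weight of modulus at least $c'$ in the enlarged sample. If the new points are $z+\delta hT$ and $z+\delta ht$, then by (\ref{new weight}) that weight equals $h\Phi_T(t)/\cK^T(t,t)$.

By (\ref{large}), each $z$ from Step 2 supplies, for one value of $k$, a set of such configurations of measure $\gtrsim h^{k+2}$. A given configuration arises from a set of $z$ of length at most $\delta h$. Integrating over $z$ and $X$, we get $\bP[\Omega_k]\gtrsim h^{k+1}$ for at least one $k$.

For this $k$, let $U$ count the ordered $(k+1)$-tuples of distinct points, in a sample of size $n+k+1$, that have the property defining $\Omega_k$. By exchangeability, $\bE U\gtrsim1$. Two intersecting tuples with $j$ distinct indices in total satisfy the geometric conditions with probability $O(h^j)$, since all their points lie within $2h$ of each other and one pair lies within $h^2$. The same bound holds for disjoint tuples by independence. Hence $\bE U^2\lesssim1$ and
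\[
\bP[U>0]\ge(\bE U)^2/\bE U^2\gtrsim1.
\]
For every large $n$, this holds for one of the sample sizes $n+2$ and $n+3$, which proves the lemma.

\appendix

\section{Useful inequalities}

The estimates below are standard. We give the proofs in $\bR^d$. On a closed manifold, the first two follow by using a finite atlas, since the changes to normal coordinates have uniformly bounded derivatives.

\begin{proposition}\label{prop overlap}
Let $U_j$ be finitely many open sets such that no point lies in more than $N$ of them. If $v,v_j\in\cH$ and $\supp v_j\subset U_j$, then
\[
\Big\|\sum_jv_j\Big\|_\cH^2\lesssim N\sum_j\|v_j\|_\cH^2,\qquad\sum_j\|v\|_{*,U_j}^2\lesssim N\|v\|_\cH^2.
\]
If the $U_j$ are balls of radius at most $3r_0$, then also $\sum_j|v|_{s,U_j}^2\lesssim N\|v\|_\cH^2$.
\end{proposition}

\begin{proof}
In the integrals defining the Sobolev--Slobodeckij norm of $\sum_jv_j$, at most $2N$ terms are nonzero at each point or pair of points. This gives the first bound. For the second, choose $v_j$ with $\|v_j\|_\cH=\|v\|_{*,U_j}$ and $\langle v,v_j\rangle_\cH\ge\|v\|_{*,U_j}^2/2$, and apply the first bound in $\langle v,\sum_jv_j\rangle_\cH$. The third follows directly from the integral formula for the seminorm.
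\end{proof}

The next result is a local form of the inequality for functions with scattered zeros of \citet{narcowich2005}.

\begin{proposition}\label{prop zeros}
There are constants $r_0,c_0>0$ and $m$ with the following property. Every ball $B=B(z,r)$ with $z\in\cX$ and $r\le r_0$ contains balls $D_1,\dots,D_m\subset\cX$ of radius $c_0r$ such that every $v\in\cH$ with a zero in each $D_j$ satisfies (\ref{zeros}) and
\begin{equation}\label{scaled zeros}
\|v(z+r\,\cdot)\|_{H^s(B(0,3))}\lesssim r^{s-d/2}|v|_{s,3B}.
\end{equation}
Moreover, if $v\in H^s(\bR^d)$ has a zero in every ball of radius $\rho$, then $\|v\|_{L^2}\lesssim\rho^s[v]$.
\end{proposition}

\begin{proof}
By the interior cone condition, $B\cap\cX$ contains a ball of radius $cr$. Place in its concentric half a scaled copy of a fixed set that is unisolvent for polynomials of degree less than $s$. Let the $D_j$ be centred at its points. For small $c_0$, every choice of one point from each $D_j$ is still unisolvent, with uniform constants.

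Put $u=v(z+r\,\cdot)$. The Bramble--Hilbert lemma, which holds for fractional orders \citep{dupont1980}, gives a polynomial $q$ of degree less than $s$ with $\|u-q\|_{H^s(B(0,3))}\lesssim|u|_{s,B(0,3)}$. By the Sobolev embedding, $|q|\lesssim|u|_{s,B(0,3)}$ at the zeros of $u$, and unisolvence gives the same bound for $\|q\|_{H^s(B(0,3))}$. This proves (\ref{scaled zeros}). Multiplying $u$ by a fixed cutoff and scaling back gives (\ref{zeros}).

For the last claim, note that the proof of (\ref{scaled zeros}) works in $\bR^d$ at every radius. Sum its $L^2$ part over a cover of bounded overlap by balls of radius $\rho/c_0$.
\end{proof}

\begin{proposition}\label{prop form}
Let $r>0$ and $k_r(x)=|x|^{-d-2s}\one_{\{|x|\ge r\}}$, so that $\|k_r\|_{L^1}\lesssim r^{-2s}$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $u,v\in H^s(\bR^d)$ have compact supports at distance at least $r$, then $|[u,v]|\lesssim\int|u|\,(k_r*|v|)\,dx$. Hence, if the supports of $v_1,v_2,\dots$ are pairwise this far apart and $v=\sum_jv_j$, then $|[v]^2-\sum_j[v_j]^2|\lesssim r^{-2s}\|v\|_{L^2}^2$.
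\item Let $0\le\chi\le1$ have $j$-th derivatives of size $O(r^{-j})$, and let $U$ be the $r$-neighbourhood of $\supp\chi$. For every $\eta>0$ and $v\in H^s(\bR^d)$,
\[
[\chi v]^2\le(1+\eta)[v]^2+C_\eta r^{-2s}\|v\|_{L^2(U)}^2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Away from the origin, the inverse Fourier transform of $|\xi|^{2s}$ is a constant multiple of $|x|^{-d-2s}$. Together with Young's inequality, this gives (1).

For (2), scale to $r=1$ and put $m=\lceil s\rceil-1$. We first show that
\begin{equation}\label{leibniz}
[\chi v]\le[v]+C\sum_{j\le m}\|\nabla^jv\|_{L^2(\supp\chi)}.
\end{equation}
For integer $s$, we have $[v]=\|\nabla^sv\|_{L^2}$, and (\ref{leibniz}) follows from the Leibniz rule. Otherwise $[v]$ is a fixed multiple of the Gagliardo seminorm of order $s-m$ of $F=\nabla^mv$. The difference $\nabla^m(\chi v)-\chi F$ has $H^1$-norm bounded by the last term of (\ref{leibniz}). If $\chi(x)\ge\chi(y)$, then
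\[
|\chi(x)F(x)-\chi(y)F(y)|\le|F(x)-F(y)|+C\min\{1,|x-y|\}\,|F(x)|\one_{\supp\chi}(x).
\]
Integrating gives (\ref{leibniz}). Now cover $\supp\chi$ by disjoint grid cubes of diameter $1/2$. On each cube, Ehrling's inequality bounds the $H^m$-norm by an arbitrarily small multiple of the $H^s$-seminorm plus a multiple of the $L^2$-norm. Summing the squares over the cubes completes the proof.
\end{proof}

\end{document}
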